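# Symbol Error Rates in the AWGN Channel: A Simple Proof of Convexity in One and Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**— Loyka, Kostina and Gagnon proved that the symbol error rate (SER) of the maximum-likelihood detector in the AWGN channel has a positive second derivative in the SNR for every constellation of at most two real dimensions. A simpler proof is given here. The intercept of the tangent to the SER curve is shown to be the integral of a fixed non-negative function over a set that shrinks as the SNR grows. The intercept therefore falls, which is convexity. Neither a partition of the decision region nor polar coordinates are needed. The same identity gives the known high-SNR convexity in any dimension and, for bounded decision regions, the known low-SNR concavity in dimensions above two.

## I. INTRODUCTION

An optimization problem is much easier to solve once its objective is known to be convex [1]. In digital communications the objective is often the symbol error rate (SER), which seldom has a closed form, so its convexity has to be deduced from the structure of the detector. Binary detection was treated by Azizoglu [2]. Loyka, Kostina and Gagnon [3], [4] showed that the SER of the maximum-likelihood (ML) detector in the AWGN channel is convex in the SNR for every 1-D or 2-D constellation. Their proof examines the second derivative of the noise density in three geometric cases, one of which requires cutting the decision region into cones.

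Later proofs use angular decompositions. In [5] the same authors pass to spherical coordinates, where convexity follows because the density of the noise power is decreasing. In the plane this amounts to Craig's polar formula [6], and it is the simplest earlier proof known to us. Rajan and Tepedelenlioglu [7] obtain complete monotonicity from a decomposition into simplicial cones.

This paper proves the theorem of [3], including its strict inequality, by differentiating the noise density once and comparing nested sets. The results are known, and the contribution is the proof. Looking at the tangent intercept is a classical device: Khinchine [8] characterized unimodal distribution functions $F$ through $F(x)-xF'(x)$, and Olshen and Savage [9] extended his theory to random vectors. We have not seen it applied to error rates. No result of these papers is assumed below.

## II. SYSTEM MODEL

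The received vector is

$$\mathbf r=\mathbf s+\boldsymbol\xi, \qquad (1)$$

where $\mathbf s$ is one of $M\ge2$ distinct points $\mathbf s_1,\dots,\mathbf s_M\in\mathbb R^n$, drawn with arbitrary fixed probabilities. The noise $\boldsymbol\xi$ is independent of $\mathbf s$ and has the density

$$p_\gamma(\mathbf x)=\left(\frac{\gamma}{2\pi}\right)^{n/2}e^{-\gamma|\mathbf x|^2/2}, \qquad (2)$$

where $\gamma=1/\sigma_0^2>0$ is the SNR. We write $\varphi=p_1$ for the standard Gaussian density. Primes denote derivatives in $\gamma$.

The ML detector selects the constellation point nearest to $\mathbf r$. With the origin moved to $\mathbf s_i$, the decision region of $\mathbf s_i$ is

$$\Omega_i=\{\mathbf x:\ \mathbf a_j^T\mathbf x\le b_j \text{ for all } j\ne i\},\qquad \mathbf a_j=\frac{\mathbf s_j-\mathbf s_i}{|\mathbf s_j-\mathbf s_i|},\quad b_j=\tfrac12|\mathbf s_j-\mathbf s_i|. \qquad (3)$$

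Let $d_{\min,i}=\min_j b_j>0$ and $d_{\max,i}=\sup_{\mathbf x\in\Omega_i}|\mathbf x|\le\infty$. The SER given $\mathbf s=\mathbf s_i$ is

$$P_{ei}=\int_{\mathbf x\notin\Omega_i}p_\gamma(\mathbf x)\,d\mathbf x=\int_{E_\gamma}\varphi(\mathbf z)\,d\mathbf z,\qquad E_\gamma=\{\mathbf z:\ \mathbf a_j^T\mathbf z>\sqrt\gamma\,b_j\text{ for some }j\ne i\}, \qquad (4)$$

where we substituted $\mathbf z=\sqrt\gamma\,\mathbf x$. The average SER is $P_e=\sum_i P_{ei}\Pr[\mathbf s=\mathbf s_i]=1-P_c$.

By its definition, the error set $E_\gamma$ shrinks as $\gamma$ grows, contains a half-space, and lies outside the ball of radius $\sqrt\gamma\,d_{\min,i}$. Hence $P_{ei}$ is non-increasing, is positive, and tends to $0$ as $\gamma\to\infty$. The first integral in (4) is $\gamma^{n/2}$ times a convergent Laplace integral, so it is analytic for $\gamma>0$ and may be differentiated under the integral sign.

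## III. CONVEXITY OF SER IN SNR

**Theorem 1** ([3, Theorem 1]): If $n\le2$, then for every constellation and every $\gamma>0$,

$$P_{ei}''>0\ \text{ for all } i,\qquad\text{and hence}\qquad P_e''>0,\quad P_c''<0. \qquad (5)$$

**Proof**: Write $P=P_{ei}$. From (2), $2\gamma\,\partial p_\gamma/\partial\gamma=(n-\gamma|\mathbf x|^2)\,p_\gamma$. Differentiating the first integral in (4) and then substituting $\mathbf z=\sqrt\gamma\,\mathbf x$ gives

$$2(P-\gamma P')=\int_{E_\gamma}\left(|\mathbf z|^2+2-n\right)\varphi(\mathbf z)\,d\mathbf z. \qquad (6)$$

For $n\le2$ the integrand is non-negative. It does not depend on $\gamma$, and $E_\gamma$ shrinks, so (6) is non-increasing in $\gamma$. The derivative of its left side is $-2\gamma P''$. Thus $P''\ge0$.

For strictness, increase $\gamma$ by $h>0$. The points that leave $E_\gamma$ have total probability $P(\gamma)-P(\gamma+h)$, and each has $|\mathbf z|^2\ge\gamma d_{\min,i}^2$. So (6) drops by at least $\gamma d_{\min,i}^2+2-n$ times that probability. Dividing by $h$ and letting $h\to0$,

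$$2\gamma P''\ge\left(\gamma d_{\min,i}^2+2-n\right)(-P'). \qquad (7)$$

The first factor on the right is positive. So is the second, because a positive convex function that tends to $0$ has a negative slope everywhere. Q.E.D.

The proof has a simple reading. The tangent to the SER curve at $\gamma$ meets the vertical axis at $P-\gamma P'$. For $n\le2$, the function $\tfrac12(|\mathbf z|^2+2-n)\varphi(\mathbf z)$ is a probability density, so (6) says that *the intercept is itself the SER of the same detector under a different noise*. Whatever the noise, raising the SNR cannot increase the SER of this detector. This second noise is the vector $\mathbf W$ in the representation $U^{1/2}\mathbf W$ of a standard Gaussian vector, with $U$ uniform on $[0,1]$ and independent of $\mathbf W$, which is an instance of the theory in [9].

*Example*: For BPSK, $n=1$, $d_{\min,i}=1$ and $P=Q(\sqrt\gamma)$. Both sides of (7) equal $(\gamma+1)\varphi(\sqrt\gamma)/(2\sqrt\gamma)$, so (7) can hold with equality.

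For comparison, the spherical-coordinate approach of [5], [6] can be condensed to the representation

$$P_{ei}=\mathrm E_{\boldsymbol\theta}\!\left[\bar F_n\!\left(\gamma R^2(\boldsymbol\theta)\right)\right], \qquad (8)$$

where $\boldsymbol\theta$ is a uniformly random direction, $R(\boldsymbol\theta)\le\infty$ is the distance to the boundary of $\Omega_i$ in that direction, and $\bar F_n$ is the chi-square tail function. Convexity follows quickly from (8), but (8) has to be derived first. One must describe the region by its radial function, separate the noise direction from the noise power by means of the spherical Jacobian, and find the distribution of that power. The proof above omits all three steps. Its only change of variables is a rescaling, it evaluates no integral, and the region enters the convexity argument only through the inclusion $E_{\gamma+h}\subseteq E_\gamma$.

The same argument handles all higher derivatives and recovers the complete monotonicity found in [7, Corollary 1].

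**Corollary 1.1**: If $n\le2$, then $(-1)^kP_{ei}^{(k)}\ge0$ for all $k\ge0$ and $\gamma>0$, and the same holds for $P_e$.

The proof is given in the Appendix.

For $n>2$ the integrand in (6) is negative precisely on the ball $|\mathbf z|^2<n-2$. This accounts for the thresholds of [5, Theorem 2], which we derive next. An inflection point means a point at which the second derivative changes sign.

**Theorem 2**: For $n>2$, the following hold.

2.1. $P_{ei}''>0$ if $\gamma>(n-2)/d_{\min,i}^2$.

2.2. If $\Omega_i$ is bounded, then $P_{ei}''<0$ if $\gamma<(n-2)/d_{\max,i}^2$.

2.3. If $\Omega_i$ is bounded, then $P_{ei}$ has an odd number of inflection points, all in the interval

$$(n-2)/d_{\max,i}^2\le\gamma\le(n-2)/d_{\min,i}^2. \qquad (9)$$

**Proof**: Write $P=P_{ei}$. The derivations of (6) and (7) are valid for every $n$. The points that leave $E_\gamma$ when $\gamma$ increases by $h$ lie in $\sqrt{\gamma+h}\,\Omega_i$, so they satisfy $|\mathbf z|^2\le(\gamma+h)d_{\max,i}^2$. For bounded $\Omega_i$, the argument that gave (7) therefore also gives

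$$2\gamma P''\le\left(\gamma d_{\max,i}^2+2-n\right)(-P'). \qquad (10)$$

Next, $P'<0$ for every $n$. Indeed, (7) says that the non-negative function $\gamma^{1-n/2}e^{\gamma d_{\min,i}^2/2}(-P')$ is non-increasing. If it vanished at some point, $P$ would be constant from that point on. This is impossible, since $P$ is positive and tends to $0$.

Now 2.1 follows from (7), and 2.2 from (10). For 2.3, $P''$ is analytic, negative to the left of the interval (9) and positive to its right. It therefore has finitely many zeros and an odd number of sign changes, all in (9). Q.E.D.

Since $n-\sqrt{2n}<n-2<n+\sqrt{2n}$ for $n>2$, the ranges in 2.1 and 2.2 contain those of [3, Theorem 2]. Boundedness cannot be dropped from 2.3: BPSK placed in $\mathbb R^3$ has $P_{ei}=Q(\sqrt\gamma)$, which has no inflection point.

**Corollary 2.1**: For $n>2$, $P_e''>0$ if $\gamma>(n-2)/d_{\min}^2$, where $d_{\min}=\min_i d_{\min,i}$.

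**Proof**: average 2.1 over the constellation points.

## IV. CONVEXITY OF SER IN NOISE POWER

Convexity in the noise power $P_N=1/\gamma$ is studied in [3, Theorem 4] and [5, Theorem 12]. It follows from the same two inequalities.

**Theorem 3**: For any $n$, the following hold.

3.1. $d^2P_{ei}/dP_N^2>0$ if $P_N<d_{\min,i}^2/(n+2)$.

3.2. If $\Omega_i$ is bounded, then $d^2P_{ei}/dP_N^2<0$ if $P_N>d_{\max,i}^2/(n+2)$.

3.3. If $\Omega_i$ is bounded, then $P_{ei}$ has an odd number of inflection points in $P_N$, all in the closed interval between these two thresholds.

**Proof**: With $P=P_{ei}$, the chain rule gives $d^2P/dP_N^2=\gamma^3(\gamma P''+2P')$. Adding $4P'$ to (7) and (10) and dividing by $-P'>0$,

$$\gamma d_{\min,i}^2-(n+2)\le\frac{2}{\gamma^3(-P')}\,\frac{d^2P}{dP_N^2}\le\gamma d_{\max,i}^2-(n+2). \qquad (11)$$

This proves 3.1 and 3.2. Then 3.3 follows from analyticity, as in Theorem 2. Q.E.D.

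## VI. APPENDIX

**Proof of Corollary 1.1**: Write $P=P_{ei}$, $u=P/\gamma$ and $\alpha=1-n/2\ge0$. By (4),

$$u=(2\pi)^{-n/2}\int_{\mathbf x\notin\Omega_i}\gamma^{-\alpha}e^{-\gamma|\mathbf x|^2/2}\,d\mathbf x.$$

For $k\ge0$, Leibniz's rule and the substitution $\mathbf z=\sqrt\gamma\,\mathbf x$ give

$$(-1)^k\gamma^{k+1}u^{(k)}=\int_{E_\gamma}\sum_{j=0}^k\binom kj(\alpha)_j\left(\frac{|\mathbf z|^2}{2}\right)^{k-j}\varphi(\mathbf z)\,d\mathbf z, \qquad (12)$$

where $(\alpha)_0=1$ and $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)\ge0$. The integrand is non-negative and independent of $\gamma$, so (12) is non-increasing. The derivative of its left side is

$$(-1)^k\gamma^k\left[\gamma u^{(k+1)}+(k+1)u^{(k)}\right]=(-1)^k\gamma^kP^{(k+1)}.$$

Hence $(-1)^{k+1}P^{(k+1)}\ge0$ for all $k\ge0$. Together with $P>0$, this proves the claim for $P_{ei}$, and averaging over $i$ proves it for $P_e$. Q.E.D.
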